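# Sharp tracking error bounds for the Kalman filter with random regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman filter is studied as a tracker of the time-varying parameter of a linear regression, with disturbances that may depend arbitrarily on the regressors. Under a conditional excitation condition, Guo (1994) bounded the asymptotic $L_p$ tracking error by $c\sigma\log^{1+\beta/2}(e+1/\sigma)$, where $\sigma$ is the $L_p$ size of the disturbances with a weight $\log^\beta$, $\beta>2$. Under a strictly weaker excitation condition, we reduce the exponent to $\kappa=\max\{1,\frac12+\frac1p\}$ and require only $\beta>\kappa$. Neither can be improved, even for i.i.d. regressors. For $p\ge2$, the new condition is necessary and sufficient for the new bound to hold uniformly in time from zero initial error. For $p=2$ and stationary regressors, no estimator attains the bound when the condition fails. The proofs do not use exponential stability of the error equation, which may fail under the new condition.

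**Key words.** Kalman filter, parameter tracking, stochastic excitation, random Riccati equation

## 1. Introduction

A basic question in identification and adaptive filtering is how informative the data must be for a drifting parameter to be followed. We consider the regression

$$y_k=\varphi_k^T\theta_k+v_k,\qquad \theta_{k+1}=\theta_k+\Delta_{k+1},\qquad k\ge0,\tag{1.1}$$

with random $\varphi_k,\theta_k\in\mathbb R^d$ and scalar noise $v_k$. We call $\{v_k,\Delta_{k+1}\}$ the *disturbance*. Its dependence on the regressors $\varphi_k$, past or future, is unrestricted.

**Kalman filtering (KF) algorithm.** For deterministic $P_0>0$, $Q>0$, $R>0$ and $\hat\theta_0$, set

$$\hat\theta_{k+1}=\hat\theta_k+L_k(y_k-\varphi_k^T\hat\theta_k),\qquad L_k=\frac{P_k\varphi_k}{R+\varphi_k^TP_k\varphi_k},\tag{1.2}$$

$$P_{k+1}=P_k-\frac{P_k\varphi_k\varphi_k^TP_k}{R+\varphi_k^TP_k\varphi_k}+Q.\tag{1.3}$$

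The tracking error is $\tilde\theta_k=\theta_k-\hat\theta_k$. For $p\ge1$, $\beta\ge0$ and $b>0$, write

$$\xi_k=|v_k|+\|\Delta_{k+1}\|,\qquad \sigma_p=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p},\qquad F_b(\sigma)=\sigma\log^b(e+\sigma^{-1}),$$

with $F_b(0)=0$.

The closest earlier result is due to Guo [4], who weakened the hypotheses of [3] and [13]. Suppose that $\varphi_k$ is adapted to a filtration $\{\mathcal F_k\}$. For an integer $l\ge1$, put

$$A_k=\frac{\varphi_k\varphi_k^T}{1+\|\varphi_k\|^2},\qquad \lambda_j=\lambda_{\min}\Big\{\mathbf E\Big[\frac1{1+l}\sum_{k=jl+1}^{(j+1)l}A_k\,\Big|\,\mathcal F_{jl}\Big]\Big\}.\tag{1.4}$$

Guo's excitation condition [4, Condition 3.1] requires, for some $l$, $M$ and $\lambda\in(0,1)$, that

$$\mathbf E\prod_{j=i+1}^{i+N}(1-\lambda_j)\le M\lambda^N,\qquad i\ge0,\ N\ge1.\tag{G}$$

His Theorem 4.1 states that if (G) holds, $\beta>2$, $\sigma_p<\infty$ and $\tilde\theta_0\in L_{2p}$, then the error is bounded in $L_p$ and

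$$\limsup_{n\to\infty}\|\tilde\theta_n\|_{L_p}\le cF_{1+\beta/2}(\sigma_p).\tag{1.5}$$

For normalized least mean squares (LMS), whose transition matrices are contractions, he obtains a single logarithm [4, Theorem 4.2].

Conditional excitation or observability also underlies later work on general tracking algorithms [5] and on filters with random coefficients [11], [14]. A recent distributed extension [12, Theorem 4.2] retains both $\beta>2$ and the exponent $1+\beta/2$, and we know of no sharper bound of this type for the KF. The necessity results known to us concern exponential stability of LMS under mixing-type assumptions [4], [6], or the error covariance in structured models of intermittent observation [8], [9]. The survey [1] discusses the necessity of stochastic excitation conditions.

We measure excitation against slowly moving directions instead of fixed ones. The resulting condition involves only the probability that a single window of data is uninformative. Throughout,

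$$\kappa=\max\{1,\tfrac12+\tfrac1p\}\in[1,\tfrac32].$$

Our contributions are the following.

(i) Under a condition $(\mathrm E_1)$ that is strictly weaker than (G), we replace the right side of (1.5) by $cF_\kappa(\sigma_p)$, for every $\beta>\kappa$ and under a weaker moment assumption on $\tilde\theta_0$ (Theorem 4.2). The exponent and the range of $\beta$ are optimal for every $p\ge1$ (Proposition 4.1).

(ii) For $p\ge2$ and $\beta>b>0$, the bound $cF_b(\sigma_p)$ holds uniformly in time from zero initial error if and only if a condition $(\mathrm E_b)$ holds (Theorem 4.3). No stationarity, mixing or moment assumption is made on the regressors.

(iii) For $p=2$ and strictly stationary regressors, $(\mathrm E_b)$ is necessary for any estimator, even a nonlinear and noncausal one, to attain this bound (Theorem 4.4).

These results are accompanied by upper and lower bounds on the worst-case error that hold for every regressor sequence (Theorem 4.1).

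## 2. The error equation along a sample path

### 2.1. Preliminaries

Norms are Euclidean or spectral. Fix $K\ge1$ such that $R$ and all eigenvalues of $P_0$ and $Q$ lie in $[K^{-1},K]$. Let

$$\Phi(n,m)=(I-L_{n-1}\varphi_{n-1}^T)\cdots(I-L_m\varphi_m^T),\qquad \Phi(m,m)=I.$$

The quantities $P_k$, $L_k$ and $\Phi(n,m)$ are functions of the regressors alone, and

$$\tilde\theta_n=\Phi(n,m)\tilde\theta_m+\sum_{k=m}^{n-1}\Phi(n,k+1)(\Delta_{k+1}-L_kv_k).\tag{2.1}$$

The next two lemmas collect known facts. Inequality (2.5) is a form of the Lyapunov estimate in [4, Theorem 2.4]. Lemma 2.2 is the classical least squares interpretation of the filter (see, e.g., [7]).

**Lemma 2.1.** *For $0\le m\le n$,*

$$P_n=\Phi(n,m)P_m+\sum_{k=m}^{n-1}\Phi(n,k+1)Q,\tag{2.2}$$

$$P_n=\Phi(n,m)P_m\Phi(n,m)^T+\sum_{k=m}^{n-1}\Phi(n,k+1)(Q+RL_kL_k^T)\Phi(n,k+1)^T,\tag{2.3}$$

$$P_n\ge K^{-1}I,\qquad \|P_n\|\le\|P_m\|+K(n-m),\qquad \|P_n\|\le K(n+1),\tag{2.4}$$

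$$\Phi(n,m)P_m\Phi(n,m)^T\le\exp\Big(-\sum_{k=m+1}^n\frac1{K\|P_k\|}\Big)P_n.\tag{2.5}$$

*Proof.* With $H_k=I-L_k\varphi_k^T$, equation (1.3) reads

$$P_{k+1}=H_kP_k+Q=H_kP_kH_k^T+RL_kL_k^T+Q.$$

Iteration gives (2.2) and (2.3), and $Q\le P_{k+1}\le P_k+Q$ gives (2.4). Finally, (2.5) follows by iterating

$$H_kP_kH_k^T\le P_{k+1}-K^{-1}I\le\Big(1-\frac1{K\|P_{k+1}\|}\Big)P_{k+1}.\qquad\square$$

**Lemma 2.2.** *For $x\in\mathbb R^d$, the number $x^TP_n^{-1}x$ is the minimum of*

$$x_0^TP_0^{-1}x_0+\sum_{k=0}^{n-1}\big[R^{-1}(\varphi_k^Tx_k)^2+(x_{k+1}-x_k)^TQ^{-1}(x_{k+1}-x_k)\big]$$

*over all paths $x_0,\dots,x_n$ with $x_n=x$.*

*Proof.* Use induction, the formula $P_{k+1}=(P_k^{-1}+R^{-1}\varphi_k\varphi_k^T)^{-1}+Q$, and the identity

$$\min_z\,[z^TS^{-1}z+(x-z)^TQ^{-1}(x-z)]=x^T(S+Q)^{-1}x,\qquad S>0.\qquad\square$$

### 2.2. An excitation index

**Definition 2.1.** For $m\ge0$ and $h\ge1$, the *energy* of a path $x=(x_m,\dots,x_{m+h})$ is

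$$\mathcal E(x)=\sum_{k=m}^{m+h-1}\big[(\varphi_k^Tx_k)^2+\|x_{k+1}-x_k\|^2\big].$$

The *excitation index* $\gamma(m,h)$ is the minimum of $\mathcal E(x)$ over paths of unit vectors.

Thus $\gamma$ is small when some slowly moving direction stays almost orthogonal to the regressors. The index is continuous in the regressors, nondecreasing in $h$, and independent of the algorithm. For $d=1$ it equals $\sum_{k=m}^{m+h-1}\varphi_k^2$.

For unit vectors $u,u'$ we have $\|ru-r'u'\|^2=(r-r')^2+rr'\|u-u'\|^2$. This has two consequences:

$$\gamma(m,h)\le4\mathcal E(x)\quad\text{if all }\|x_k\|\ge\tfrac12,\tag{2.6}$$

$$\mathcal E\big((r_kx_k)_k\big)\le\sum_{k=m}^{m+h-1}(r_{k+1}-r_k)^2+r^2\mathcal E(x)\quad\text{if all }\|x_k\|=1,\ 0\le r_k\le r.\tag{2.7}$$

**Proposition 2.1.** *Let $h\ge1$ be an integer.*

(i) *If $n\ge h$ and $\gamma(n-h,h)<1/h$, then $\|P_n\|>h/(2K)$.*

(ii) *If $\|P_n\|>4Kh$, then $n\ge h$ and $\gamma(n-h,h)<1/h$.*

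*Proof.* (i) Multiply a minimizing unit path by $r_k=(k-n+h)/h$ and extend it by zero to $0\le k<n-h$. By (2.7), the new path has energy less than $2/h$. It ends at a unit vector, so Lemma 2.2 gives $\|P_n\|^{-1}<2K/h$.

(ii) By (2.4), $n\ge h$. Take the minimizing path in Lemma 2.2 that ends at a unit eigenvector for the largest eigenvalue of $P_n$. Its energy on $[n-h,n]$ is at most $K/\|P_n\|<1/(4h)$. The Schwarz inequality gives $\|x_k-x_n\|\le\frac12$ on this interval, and (2.6) applies. $\square$

### 2.3. Upper and lower bounds

Let $\mathcal D=\{1,2,4,\dots\}$. For $1\le t\le n+1$, let $Z_{n,t}$ be the $\lceil t/2\rceil$th smallest of the $t$ numbers

$$\|P_k\|/(4K),\qquad n-t<k\le n.$$

At least $t/2$ of these numbers are at most $Z_{n,t}$, and at least $t/2$ are at least $Z_{n,t}$. The first fact will give contraction. The second will give a tail bound for $Z_{n,t}$ without any information on joint distributions. Put

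$$g_t(z)=z^{1/2}\min\{1,(z/t)^2\},\qquad X_{n,t}=\Big(\sum_{k\ge0,\ t\le n-k<2t}\xi_k^2\Big)^{1/2}.$$

**Theorem 2.1.** *There is a constant $C$, depending only on $K$, such that on every sample path*

$$\|\tilde\theta_n\|\le Cg_{n+1}(Z_{n,n+1})\|\tilde\theta_0\|+C\sum_{t\in\mathcal D,\ t\le n}g_t(Z_{n,t})X_{n,t}.\tag{2.8}$$

*Proof.* Fix $1\le t\le n+1$, and write

$$m=n-t+1,\qquad Z=Z_{n,t},\qquad D=\|\Phi(n,m)P_m\Phi(n,m)^T\|.$$

At least $t/2$ indices $k\in[m,n]$ satisfy $\|P_k\|\le4KZ$. Hence $\|P_n\|\le K(4Z+t)$ by (2.4). Since $K\|P_m\|\ge1$, we also have

$$\sum_{k=m+1}^n\frac1{K\|P_k\|}\ge\frac t{8K^2Z}-1.$$

Therefore (2.5) yields

$$D\le eKZ\Big(4+\frac tZ\Big)\exp\Big(-\frac t{8K^2Z}\Big)\le Cg_t(Z)^2.\tag{2.9}$$

For $t=n+1$ we have $\|\Phi(n,0)\|^2\le KD$, which gives the first term of (2.8).

Now let $t\le n$, let $u$ be a unit vector, and put $u_k=\Phi(n,k+1)^Tu$. Take (2.3) with $(m,0)$ in place of $(n,m)$ and evaluate it as a quadratic form at $\Phi(n,m)^Tu$. This gives

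$$\sum_{k=0}^{n-t}\big[\|u_k\|^2+(L_k^Tu_k)^2\big]\le KD.$$

By the Schwarz inequality,

$$\Big|\sum_{k\ge0,\ t\le n-k<2t}u_k^T(\Delta_{k+1}-L_kv_k)\Big|\le(KD)^{1/2}X_{n,t}.$$

As $t\le n$ runs through $\mathcal D$, these blocks partition $\{0,\dots,n-1\}$. Summing over them and using (2.1) and (2.9) proves the theorem. $\square$

The lower bound comes from a constant drift. Its effect is described by

$$G(n,m)=\sum_{k=m}^{n-1}\Phi(n,k+1).$$

**Theorem 2.2.** *Let $n\ge h\ge8K^2$ and $\gamma(n-h,h)<1/h$. Suppose that $0\le m<n$ and*

$$\sum_{k=m+1}^n\frac1{k+1}\ge K^2\log(m+1),\tag{2.10}$$

*which is automatic for $m=0$. Then $\|G(n,m)\|\ge h/(4K^2)$.*

*Proof.* Proposition 2.1 gives $\|P_n\|>h/(2K)\ge4K$. By (2.4), (2.5) and (2.10),

$$\|\Phi(n,m)P_m\|^2\le\|P_m\|\,\|\Phi(n,m)P_m\Phi(n,m)^T\|\le K\|P_n\|\le\tfrac14\|P_n\|^2.$$

Thus (2.2) gives $K\|G(n,m)\|\ge\|G(n,m)Q\|\ge\frac12\|P_n\|\ge h/(4K)$. $\square$

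We write $u(n,m)$ for the first vector $u$, in a fixed dense sequence on the unit sphere, such that $\|G(n,m)u\|\ge\frac12\|G(n,m)\|$. It is a measurable function of the regressors.

## 3. Excitation condition

Define the nonincreasing sequence

$$\pi(0)=1,\qquad \pi(h)=\sup_{m\ge0}\mathbf P\{\gamma(m,h)<1/h\},\quad h\ge1.\tag{3.1}$$

**Condition $(\mathrm E_b)$**, $b>0$. There are constants $M,a>0$ such that

$$\pi(h)\le M\exp(-ah^{1/b}),\qquad h\ge0.$$

By Proposition 2.1,

$$\sup_n\mathbf P\{\|P_n\|>4Kh\}\le\pi(h)\le\sup_n\mathbf P\{\|P_n\|>h/(2K)\}.\tag{3.2}$$

Hence $(\mathrm E_b)$ holds exactly when $\sup_n\mathbf E\exp(\varepsilon\|P_n\|^{1/b})<\infty$ for some $\varepsilon>0$. For $b=1$, Guo derives this moment property from (G) [4, Lemma 4.2].

We now relate the condition to familiar quantities. Let

$$\Lambda(m,h)=\lambda_{\min}\Big(\sum_{k=m}^{m+h-1}A_k\Big),\qquad \pi_0(h)=\sup_m\mathbf P\{\Lambda(m,h)<1/h\}.$$

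**Proposition 3.1.** *For $h\ge1$, we have $\pi(2h^3)\le\pi_0(h)$ and $\pi_0(16h)\le\pi(h)$.*

*Proof.* For a unit path,

$$x_m^TA_kx_m\le2(\varphi_k^Tx_k)^2+2\|x_k-x_m\|^2.$$

Summation and the Schwarz inequality give $\Lambda(m,h)\le2h^2\gamma(m,h)\le2h^2\gamma(m,2h^3)$. This proves the first assertion.

For the second, suppose that $\Lambda(m,16h)<1/(16h)$. Then $\Lambda:=\Lambda(m,h)<1/(16h)$. Let $u$ be a unit eigenvector for $\Lambda$, and set $x_k=u-A_ku$ for $m\le k<m+h$ and $x_{m+h}=u$. Direct calculation gives

$$\|A_ku\|^2+(\varphi_k^Tx_k)^2=u^TA_ku.$$

Hence $\|x_k\|\ge\frac12$ and $\mathcal E(x)\le4\Lambda$. By (2.6), $\gamma(m,h)\le16\Lambda<1/h$. $\square$

**Proposition 3.2.** *Let the regressors be adapted, and let $\lambda_j$ be given by (1.4). Let $M,a,r$ denote positive constants.*

(i) *Condition* (G) *implies $(\mathrm E_1)$.*

(ii) *If $\sup_j\mathbf P\{\lambda_j<\varepsilon\}\le M\exp(-a\varepsilon^{-r})$ for all $\varepsilon>0$, then $(\mathrm E_{1+1/r})$ holds.*

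(iii) *If $\sup_j\mathbf P\{\lambda_j<\varepsilon\}\le M\varepsilon^r$ for all $\varepsilon>0$, then $\pi(h)=O((h^{-1}\log h)^r)$.*

The proof is deferred to Appendix A. By (i), all the models for which (G) is verified in [4, §3] satisfy $(\mathrm E_1)$. Parts (ii) and (iii) use only the marginal laws of the $\lambda_j$, whereas [4, Proposition 3.2] requires a conditional drift inequality.

**Example 3.1** ($(\mathrm E_1)$ is strictly weaker than (G)). Let $d=1$ and $\mathbf P\{T=j\}=2^{-j}$ for $j\ge1$. Given $T$, let $V$ be uniform on $\{0,\dots,T-1\}$. Put $\varphi_k=1$ if $k\equiv V\pmod T$, and $\varphi_k=0$ otherwise. This sequence is stationary, and $\pi(h)\le\mathbf P\{T>h\}=2^{-h}$.

On $\{T=j\}$, exactly $j$ of the first $j^2$ regressors are nonzero. Using (2.4), we get

$$\mathbf E\prod_{k<j^2}(1-A_k)\ge4^{-j},\qquad \mathbf E\,\Phi(j^2,0)\ge2^{-j}(1+K^2j^2)^{-j}.$$

Neither quantity decays exponentially in $j^2$. By [4, Theorem 2.1], condition (G) would force such decay of the first. So (G) fails for every filtration and every $l$. The second inequality shows that the KF error equation is not exponentially stable in any $L_p$, $p\ge1$.

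**Example 3.2** ($\pi_0$ cannot replace $\pi$). Slowly turning regressors are a familiar cause of slow convergence for gradient methods (cf. [2]). With $T$ as above, let

$$\varphi_k=\big(\cos(k/T^2),\ \sin(k/T^2)\big)\in\mathbb R^2.$$

The unit path obtained by turning $\varphi_k$ through a right angle gives $\gamma(m,h)\le h/T^4$. Thus $\pi(h)\ge2^{-\sqrt h}$, and $(\mathrm E_1)$ fails.

On the other hand, the smaller eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence

$$\Lambda(m,2T)\ge\frac1{4T}\sum_{0\le i<j<2T}\sin^2\frac{j-i}{T^2}\ge\frac cT$$

for an absolute constant $c>0$. It follows that $\pi_0(h)$ decays exponentially.

## 4. Tracking error bounds

We begin with bounds that need no excitation assumption. Call $\psi:[0,\infty)\to[0,\infty)$ a *modulus* if it is concave and nondecreasing with $\psi(0)=0$. For fixed $p$, say that a random variable $\eta\ge0$ *obeys* $\psi$ if

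$$\mathbf E[\eta^p1_B]\le\psi(\mathbf P(B))\quad\text{for every event }B.$$

For the given regressors, let $W(\psi)$ be the supremum of $\sup_n\|\tilde\theta_n\|_{L_p}$, with $\tilde\theta_0=0$, over all disturbances for which every $\xi_k$ obeys $\psi$. Put

$$U(\psi)=\sum_{h\ge0}(h+1)^{\kappa-1}\psi(\pi(h))^{1/p}.$$

**Theorem 4.1.** *Consider (1.1)–(1.3) with arbitrary random regressors, and let $p\ge1$. There are $c,C>0$, depending only on $K$, such that for every modulus $\psi$,*

$$c\sup_{h\ge0}\,(h+1)\psi(\pi(h))^{1/p}\le W(\psi)\le CU(\psi).\tag{4.1}$$

*Moreover, if every $\xi_k$ obeys $\psi$ and $\|\tilde\theta_0\|$ obeys a modulus $\psi_0$, then*

$$\|\tilde\theta_n\|_{L_p}\le CU(\psi)+C(n+1)^{-1/2}U(\psi_0).\tag{4.2}$$

*Proof. Upper bound.* Put $a_h=\psi(\pi(h))^{1/p}$ and $\nu=\kappa-\frac12=\max\{\frac12,\frac1p\}$.

If $Z_{n,t}>h$, then $\|P_k\|>4Kh$ for at least $t/2$ of the $t$ indices in $(n-t,n]$. Markov's inequality and (3.2) give

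$$\mathbf P\{Z_{n,t}>h\}\le2\pi(h),\qquad h=0,1,2,\dots\tag{4.3}$$

Since $\psi(2\varepsilon)\le2\psi(\varepsilon)$, it follows that $\|\xi_k1_{\{Z_{n,t}>h\}}\|_{L_p}\le2a_h$ for every $k$. The sum defining $X_{n,t}$ has at most $t$ terms, so

$$\|X_{n,t}1_{\{Z_{n,t}>h\}}\|_{L_p}\le2t^\nu a_h.\tag{4.4}$$

Here we used Minkowski's inequality in $L_{p/2}$ when $p\ge2$, and $(\sum\xi_k^2)^{p/2}\le\sum\xi_k^p$ when $p<2$.

The function $g_t$ is increasing. By considering the least $z\in\mathcal D$ with $z\ge Z$, we see that

$$g_t(Z)\le\sum_{z\in\mathcal D}g_t(z)1_{\{Z>\lfloor z/2\rfloor\}},\qquad Z>0.\tag{4.5}$$

For $z\in\mathcal D$, summing two geometric series gives $\sum_{t\in\mathcal D}t^\nu g_t(z)\le5z^\kappa$. Hence, by (4.4) and (4.5),

$$\Big\|\sum_{t\in\mathcal D,\ t\le n}g_t(Z_{n,t})X_{n,t}\Big\|_{L_p}\le10\sum_{z\in\mathcal D}z^\kappa a_{\lfloor z/2\rfloor}\le CU(\psi).\tag{4.6}$$

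For the last step, compare $z=1,2$ with $h=0,1$, and each $z\ge4$ with the terms $z/4<h\le z/2$, using that $a_h$ is nonincreasing.

For the initial error, note that $g_{n+1}(z)\le(n+1)^{-1/2}z^\kappa$ for $z\ge1$. Then (4.3), (4.5) and the same comparison give

$$\big\|g_{n+1}(Z_{n,n+1})\tilde\theta_0\big\|_{L_p}\le C(n+1)^{-1/2}U(\psi_0).$$

Theorem 2.1 now proves (4.2), and with it the upper bound in (4.1).

*Lower bound.* Take $v_k=0$. A deterministic drift of norm $\psi(1)^{1/p}$ is admissible by concavity, and $\tilde\theta_1=\Delta_1$. So $W(\psi)\ge\psi(1)^{1/p}$, which covers all $h<8K^2$.

Let $n\ge h\ge8K^2$, and suppose that $B=\{\gamma(n-h,h)<1/h\}$ has probability $\varepsilon>0$. For all $k$, set

$$\Delta_{k+1}=s\,u(n,0)1_B.\tag{4.7}$$

By (2.1) and Theorem 2.2,

$$\|\tilde\theta_n\|_{L_p}\ge\frac{sh\,\varepsilon^{1/p}}{8K^2}.\tag{4.8}$$

Choose $s^p=\psi(\varepsilon)/\varepsilon$. For any event $B'$, concavity and monotonicity give

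$$\mathbf E[\xi_k^p1_{B'}]\le s^p\min\{\varepsilon,\mathbf P(B')\}\le\psi(\mathbf P(B')).$$

Thus $W(\psi)\ge h\psi(\varepsilon)^{1/p}/(8K^2)$. Take the supremum over $n$, using the continuity of $\psi$ on $(0,\infty)$. If $\pi(h)=0$, there is nothing to prove. $\square$

We can now improve (1.5).

**Theorem 4.2.** *Consider (1.1)–(1.3). Suppose that $(\mathrm E_b)$ holds, $p\ge1$, $\beta>\kappa b$, $\sigma_p<\infty$, and*

$$\sigma^0:=\big\|\tilde\theta_0\log^\beta(e+\|\tilde\theta_0\|)\big\|_{L_p}<\infty.$$

*Then, for all $n\ge0$,*

$$\|\tilde\theta_n\|_{L_p}\le cF_{\kappa b}(\sigma_p)+c(n+1)^{-1/2}F_{\kappa b}(\sigma^0),\tag{4.9}$$

*where $c$ depends only on $K,p,\beta,b$ and the constants in $(\mathrm E_b)$. In particular, under $(\mathrm E_1)$, and hence under* (G), *these moment assumptions with any $\beta>\kappa$ give*

$$\limsup_{n\to\infty}\|\tilde\theta_n\|_{L_p}\le c\,\sigma_p\log^\kappa(e+\sigma_p^{-1}).\tag{4.10}$$

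*Proof.* Write $\sigma=\sigma_p$. If $\sigma=0$, take $\psi=0$. Otherwise, splitting according to whether $\xi_k\le\tau$ shows that every $\xi_k$ obeys the modulus

$$\psi(\varepsilon)=\inf_{\tau>0}\big[\tau^p\varepsilon+\sigma^p\log^{-\beta p}(e+\tau)\big]\le\sigma^p.$$

Let $H=1+[4pa^{-1}\log(e+\sigma^{-1})]^b$. The terms of $U(\psi)$ with $h\le H$ add up to at most $\sigma(H+1)^\kappa\le cF_{\kappa b}(\sigma)$.

For $h>H$, choose $\tau=\exp(ah^{1/b}/(2p))$. Since $\exp(-ah^{1/b}/(4p))\le\sigma$, we obtain

$$\psi(\pi(h))^{1/p}\le M^{1/p}\sigma\exp\Big(-\frac{ah^{1/b}}{4p}\Big)+\sigma\Big(\frac{2p}a\Big)^\beta h^{-\beta/b}.$$

As $\beta/b>\kappa$, these terms contribute at most $c\sigma$ to $U(\psi)$. Hence $U(\psi)\le cF_{\kappa b}(\sigma)$.

The same construction applies to $\|\tilde\theta_0\|$, so (4.2) gives (4.9). The assertion about (G) follows from Proposition 3.2(i). $\square$

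Theorem 4.2 contains [4, Theorem 4.1], because $\kappa\le\frac32$ and $\tilde\theta_0\in L_{2p}$ implies $\sigma^0<\infty$. The next result, proved in Appendix B, shows that (4.10) is optimal, including the change of exponent at $p=2$.

**Proposition 4.1.** *Let $d=1$. Let the $\varphi_k$ be i.i.d., equal to zero with probability $\frac12$ and otherwise uniform on $[0,1]$, so that* (G) *holds. Fix $p\ge1$ and any $P_0,Q,R>0$, and let $\tilde\theta_0=0$.*

(i) *For every $\beta\ge0$, there are $c>0$ and disturbances with $\xi_k\le1$ and arbitrarily small $\sigma_p>0$ such that $\limsup_n\|\tilde\theta_n\|_{L_p}\ge cF_\kappa(\sigma_p)$.*

(ii) *For $\beta=\kappa$, there is a disturbance with $\sigma_p<\infty$ and $\limsup_n\|\tilde\theta_n\|_{L_p}=\infty$.*

We turn to necessity of the excitation condition.

**Lemma 4.1.** *Fix $p\ge1$, $\beta\ge0$ and $b,c>0$. There is $a>0$ with the following property. If $\xi_k\le1$ and $\|\xi_k\|_{L_p}\le x\le1$ for all $k$, and if $Hx\le cF_b(\sigma_p)$ with $H>0$, then $x\le4\exp(-aH^{1/b})$.*

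*Proof.* We may assume $x>0$, and then $\sigma_p>0$. The ratio $u=\sigma_p/x$ is at most $\log^\beta(e+1)$. Therefore

$$F_b(\sigma_p)\le u\big(1+\log^+(1/u)\big)^bF_b(x)\le Cx\log^b(4/x),$$

with $C=C(b,\beta)$. Thus $H\le cC\log^b(4/x)$, as required. $\square$

**Theorem 4.3.** *Consider (1.1)–(1.3) with arbitrary random regressors and $\tilde\theta_0=0$. For $p\ge2$ and $\beta>b>0$, the following are equivalent:*

(i) *Condition $(\mathrm E_b)$ holds.*

(ii) *There is $c$ such that $\sup_n\|\tilde\theta_n\|_{L_p}\le cF_b(\sigma_p)$ for all disturbances with $\sigma_p<\infty$.*

*For strictly stationary regressors, they are also equivalent to:*

(iii) *Statement* (ii) *holds with $\limsup_n$ in place of $\sup_n$.*

*The implications* (ii)⇒(i) *and, in the stationary case,* (iii)⇒(i) *hold for all $p\ge1$ and $\beta\ge0$.*

*Proof.* Theorem 4.2 gives (i)⇒(ii), and (ii)⇒(iii) is trivial.

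Assume (ii), and use the drift (4.7) with $s=1$. By (4.8), Lemma 4.1 applies with $x=\varepsilon^{1/p}$ and $H=h/(8K^2)$. Taking the supremum over $n$ gives

$$\pi(h)^{1/p}\le4\exp\big(-a(h/(8K^2))^{1/b}\big),\qquad h\ge8K^2,\tag{4.11}$$

which implies (i).

Now assume (iii) and stationarity. Fix $h\ge8K^2$. Choose $0=n_0<n_1<\cdots$ with $n_1\ge h$ so that every pair $(m,n)=(n_{i-1},n_i)$ satisfies (2.10). Each event $B_i=\{\gamma(n_i-h,h)<1/h\}$ has probability $\pi(h)$. Put $v_k=0$ and

$$\Delta_{k+1}=\pm u(n_i,n_{i-1})1_{B_i},\qquad n_{i-1}\le k<n_i,$$

with one sign for each $i$. Choose the signs successively on each sample path to maximize $\|\tilde\theta_{n_i}\|$, taking $+$ in a tie.

Since $\max_\pm\|w\pm w'\|\ge\|w'\|$, equation (2.1) and Theorem 2.2 give $\|\tilde\theta_{n_i}\|\ge h/(8K^2)$ on $B_i$. Lemma 4.1 with $x=\pi(h)^{1/p}$ again yields (4.11). $\square$

Could another algorithm succeed with less excitation? By an *estimator* we mean any sequence $\{\hat\theta_n\}$ of measurable functions of the whole record $\{\varphi_k,y_k:k\ge0\}$. In the next theorem, disturbances may be defined on an extension of the probability space.

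**Theorem 4.4.** *Let $p\ge1$, $\beta\ge0$ and $b>0$. Suppose that some estimator and some constant $c$ satisfy*

$$\sup_n\|\theta_n-\hat\theta_n\|_{L_p}\le cF_b(\sigma_p)\tag{4.12}$$

*in model (1.1) whenever $\theta_0=0$ and all $\xi_k\le1$.*

(i) *Then $(\mathrm E_{2b})$ holds.*

(ii) *If the regressors are strictly stationary and $p\le2$, then $(\mathrm E_b)$ holds. This remains true if (4.12) is assumed only with $\limsup_n$.*

*Proof.* We use the standard device of two parameter paths that produce the same data. For earlier lower bounds under insufficient excitation, see [10].

Fix $h\ge4$ and let $B_m=\{\gamma(m,2h)<1/(2h)\}$. On $B_m$, let $(x_m,\dots,x_{m+2h})$ be the first path of energy less than $1/(2h)$ in a fixed dense sequence of unit paths. Use the same sequence for every $m$. Define

$$\theta_k^{(m)}=\frac{h-|k-m-h|}{3\sqrt h}\,x_k\quad\text{on }B_m,\quad m\le k\le m+2h,$$

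and $\theta_k^{(m)}=0$ otherwise. Put $v_k^{(m)}=-\varphi_k^T\theta_k^{(m)}$. The associated $\xi_k^{(m)}$ vanish unless $m\le k<m+2h$, and (2.7) gives

$$\sum_k(\xi_k^{(m)})^2\le2\Big(\frac{2h}{9h}+\frac h9\cdot\frac1{2h}\Big)1_{B_m}\le1_{B_m}.\tag{4.13}$$

(i) Both pairs $\pm(\theta^{(m)},v^{(m)})$ produce $y\equiv0$, and hence the same estimates. By the triangle inequality, one of them has error at time $m+h$ at least

$$\|\theta_{m+h}^{(m)}\|_{L_p}=\tfrac13\sqrt h\,\mathbf P(B_m)^{1/p}.$$

Apply Lemma 4.1 with $x=\mathbf P(B_m)^{1/p}$ and $H=\sqrt h/3$. Taking the supremum over $m$ and using the monotonicity of $\pi$ gives $(\mathrm E_{2b})$.

(ii) Now $\mathbf P(B_m)=\pi(2h)=:\varepsilon$ for every $m$. We spread the disturbance evenly in time by a random shift. Let $J$ be uniform on $\{0,\dots,h-1\}$ and independent of the regressors, and set

$$(\theta,v)=\sum_{i\ge0}\big(\theta^{(3hi+J)},v^{(3hi+J)}\big).$$

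The $i$th term is supported in $[3hi,3h(i+1))$, so $\xi_k\le1$. By stationarity, Hölder's inequality and (4.13),

$$\mathbf E\xi_k^p\le\frac1h\,\mathbf E\sum_{j=0}^{2h-1}(\xi_j^{(0)})^p\le\frac{(2h)^{1-p/2}}h\,\varepsilon.$$

Hence $\|\xi_k\|_{L_p}\le x:=2h^{-1/2}\varepsilon^{1/p}\le1$.

At $n=3hi+h$, we have $\|\theta_n\|\ge\sqrt h/6$ on $B_{3hi+J}\cap\{J\le h/2\}$. This event has probability at least $\varepsilon/2$, so $\|\theta_n\|_{L_p}\ge hx/24$.

Again $\pm(\theta,v)$ produce the same data. One of the two therefore has error at least $hx/24$ for infinitely many $n$. Lemma 4.1 gives

$$\pi(2h)^{1/p}\le2\sqrt h\exp\big(-a(h/24)^{1/b}\big),$$

which implies $(\mathrm E_b)$. $\square$

**Remark 4.1.** Let $p=2$ and $\beta>b$, and let the regressors be strictly stationary. If any estimator attains the asymptotic bound $cF_b(\sigma_2)$, then so does the KF, with another constant and for every choice of $P_0,Q,R$. This follows from Theorems 4.4 and 4.2.

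Theorem 4.1 also treats polynomial tails, and it determines when all logarithms can be dropped.

**Corollary 4.1.** *Consider (1.1)–(1.3) with $\tilde\theta_0=0$. Let $W_{p,q}$ be the supremum of $\sup_n\|\tilde\theta_n\|_{L_p}$ over disturbances with $\sup_k\|\xi_k\|_{L_q}\le1$.*

(i) *If $2\le p<q\le\infty$ and $1/r=1/p-1/q$, then*

$$c\sup_{h\ge0}\,(h+1)\pi(h)^{1/r}\le W_{p,q}\le C\sum_{h\ge0}\pi(h)^{1/r}.$$

(ii) *For $p\ge1$, $W_{p,p}<\infty$ if and only if there are $h$ and $\delta>0$ such that $\Lambda(m,h)\ge\delta$ almost surely for all $m$.*

*Proof.* (i) Take $\psi(\varepsilon)=\varepsilon^{p/r}$. By Hölder's inequality, every variable of $L_q$ norm at most one obeys $\psi$. The disturbances used for the lower bound in Theorem 4.1 have $L_q$ norm one.

(ii) For $\psi=1_{(0,\infty)}$ we have $W(\psi)=W_{p,p}$. By (4.1), this is finite exactly when $\pi(h)=0$ for some $h$. By Proposition 3.1, that is equivalent to $\pi_0(h)=0$ for some $h$. Since $\Lambda(m,h)$ is nondecreasing in $h$, this is the stated condition. $\square$

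## Conclusions

For $p\ge2$, the decay of the single sequence $\pi(h)$ decides which logarithmic error bounds the Kalman filter satisfies uniformly in time. Exponential stability of the error equation is not required. For $1\le p<2$, the exponent $\frac12+\frac1p$ is optimal over regressors satisfying (G), but we have not characterized individual regressor sequences. In that range, for the uniform bound $cF_b(\sigma_p)$ with $\beta>b$, condition $(\mathrm E_{b/\kappa})$ is sufficient and $(\mathrm E_b)$ is necessary.

## Appendix A

*Proof of Proposition 3.2.* Let $\Psi_j=(I-A_{(j+1)l})\cdots(I-A_{jl+1})$. We use the following inequality of Guo [4, (2.14)], valid for any adapted matrices $0\le A_k\le I$:

$$\mathbf E[\Psi_j^T\Psi_j\mid\mathcal F_{jl}]\le\Big(1-\frac{\lambda_j}{1+l}\Big)I,\qquad j\ge1.\tag{A.1}$$

We first show that, for $N\ge1$ and $s>0$,

$$\pi(5Nl)\le4d\,e^{-s/(1+l)}+\sup_{i\ge0}\mathbf P\Big\{\sum_{j=i+1}^{i+N}\lambda_j<s\Big\}.\tag{A.2}$$

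Suppose that $\gamma(m,5Nl)<1/(5Nl)$, and let $x$ be a minimizing unit path. Write

$$x_{k+1}=(I-A_k)x_k+w_k,\qquad w_k=A_kx_k+(x_{k+1}-x_k).$$

Since $\|A_kx_k\|\le\frac12|\varphi_k^Tx_k|$, we have $\sum_k\|w_k\|^2\le\frac54\mathcal E(x)<1/(4Nl)$.

Put $i=\lfloor m/l\rfloor$. The $Nl$ indices $(i+1)l<k\le(i+N+1)l$ lie in $[m,m+5Nl)$. By the Schwarz inequality, the sum of $\|w_k\|$ over them is at most $\frac12$. The matrices $I-A_k$ are contractions and the $x_k$ are unit vectors, so

$$\|\Psi_{i+N}\cdots\Psi_{i+1}\|\ge\tfrac12.$$

On the other hand, successive conditioning with (A.1) gives, for the Frobenius norm,

$$\mathbf E\Big[\|\Psi_{i+N}\cdots\Psi_{i+1}\|_F^2\exp\Big(\sum_{j=i+1}^{i+N}\frac{\lambda_j}{1+l}\Big)\Big]\le d.$$

Markov's inequality now proves (A.2).

For (i), note that $\lambda_j\le l/(1+l)$, so $1-\lambda_j\ge e^{-(1+l)\lambda_j}$. Under (G), the last term of (A.2) is therefore at most $e^{(1+l)s}M\lambda^N$. With $s=N\log(1/\lambda)/(2(1+l))$, both terms of (A.2) decay exponentially in $N$.

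For (ii) and (iii), if the sum in (A.2) is less than $s$, then at least half of its terms are less than $2s/N$. By Markov's inequality, the last term of (A.2) is at most

$$2\sup_j\mathbf P\{\lambda_j<2s/N\}.$$

Take $s=N^{r/(1+r)}$ for (ii), and $s=r(1+l)\log N$ with $N\ge2$ for (iii).

In each case, monotonicity of $\pi$ extends the estimate from multiples of $5l$ to all large $h$. $\square$

## Appendix B

*Proof of Proposition 4.1.* Here $L_k\ge0$ and $0\le\Phi(n,m)\le1$. By (2.1), a disturbance with $\Delta_{k+1}\ge0\ge v_k$ produces a nonnegative error, and the errors produced by such disturbances add.

For $t\ge1$ and $n\ge3t$, we construct a disturbance with these signs, called an *$(n,t)$-pulse*, with two properties.

* It vanishes for $k\notin[n-2t,n-t)$. Inside this interval, $\xi_k$ is the indicator of an event of probability $\varepsilon_t$, where $t\le\log(1/\varepsilon_t)\le4t$.
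* The error that it produces satisfies, with $c=c(K,p)>0$,

$$\mathbf E\tilde\theta_n^p\ge ct^{\kappa p}\varepsilon_t.\tag{B.1}$$

*Case $p\ge2$.* Let $B=\{\varphi_j=0\text{ for }n-2t\le j<n\}$, which has probability $\varepsilon_t=4^{-t}$. On the indicated interval, take $v_k=0$ and $\Delta_{k+1}=1_B$. Then $\tilde\theta_n=t1_B$, which gives (B.1).

*Case $1\le p<2$.* For $n-2t\le k<n-t$, let $B_k$ be the event that $\frac12t^{-1/2}\le\varphi_k\le t^{-1/2}$ and that $\varphi_j=0$ for all other $j\in[n-3t,n)$. These $t$ events are disjoint, and each has probability $\varepsilon_t=2^{-3t-1}t^{-1/2}$.

Take $\Delta_{k+1}=0$ and $v_k=-1_{B_k}$. On $B_k$ we have $P_k\ge t/K$ and $\Phi(n,k+1)=1$. Hence, on this event,

$$\tilde\theta_n=L_k=\frac{\varphi_k}{R/P_k+\varphi_k^2}\ge\frac{\sqrt t}{2(K^2+1)}.$$

Thus $\mathbf E\tilde\theta_n^p\ge ct^{1+p/2}\varepsilon_t$, which is (B.1).

(i) Fix $t$ and add the $(3ti,t)$-pulses for $i\ge1$. Their supports in time are disjoint, so $\xi_k\le1$ and $\sigma_p=\varepsilon_t^{1/p}\log^\beta(e+1)$. By positivity and (B.1),

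$$\limsup_n\|\tilde\theta_n\|_{L_p}\ge c^{1/p}t^\kappa\varepsilon_t^{1/p}\ge c'F_\kappa(\sigma_p),$$

with $c'>0$ independent of $t$. Moreover, $\sigma_p\to0$ as $t\to\infty$.

(ii) For every $i\ge1$ and $t\in\{1,2,4,\dots,2^i\}$, multiply the $(8^i,t)$-pulse by $s_t=t^{-\kappa}\varepsilon_t^{-1/p}$, and add all the results. The supports are again disjoint. For $\beta=\kappa$,

$$\sigma_p=\sup_{t\in\mathcal D}t^{-\kappa}\log^\kappa(e+s_t)<\infty.$$

Nonnegative numbers satisfy $(\sum z_t)^p\ge\sum z_t^p$. Therefore (B.1) gives

$$\mathbf E\tilde\theta_{8^i}^p\ge c\sum_{t\in\mathcal D,\ t\le2^i}s_t^pt^{\kappa p}\varepsilon_t=c(i+1)\longrightarrow\infty.\qquad\square$$
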